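# A Short Proof of the Exactness of Barrier Functions for Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo and Facchinei showed that a locally Lipschitz program in $\mathbb R^n$ can be replaced by the unconstrained minimization of a nondifferentiable barrier function, provided that a perturbation of the feasible set is compact and the constraints are regular on it. We give a short proof of this theorem under the same two assumptions. The global statement is proved for all objectives with a given Lipschitz constant. The local statement then follows by taking the maximum of the objective and a cone, so no error bound is needed. One explicit threshold serves for all global, local, and strict local solutions. For continuously differentiable equality constraints, the estimate behind the proof also gives the convergence properties of their basic algorithm model.

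**Key Words.** Exact penalization, Barrier functions, Lipschitz programs, Generalized gradients.

**AMS Classification.** 90C30, 49J52, 65K05.

## 1. Introduction

Exact penalization replaces a constrained problem by an unconstrained one in which the constraint violation carries a fixed finite weight; see [2] for its history. One difficulty is that the penalty function may be unbounded below for every weight. Di Pillo and Facchinei [6] dealt with this for Lipschitz programs by dividing the violation by a term that vanishes on the boundary of a perturbed feasible set. Under a compactness and a regularity assumption (A1 and A2 below), their main theorem establishes the correspondence between the local and global solutions of the two problems [6, Theorems 10–12 and 14]. Our aim is to simplify its proof without adding assumptions.

The proofs of such results known to us have two halves. The first excludes infeasible minimizers by a descent argument and deduces the correspondence of global solutions. The second shows that local solutions of the constrained problem survive penalization, and it requires further analysis.

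In [6], the second half adds a quadratic term to the objective to turn a local solution into a global one. The resulting threshold depends on the solution. Another compactness argument then gives a common threshold, but only for compact sets of solutions on which the objective takes finitely many values.

Later work, mostly on penalty functions without a barrier, uses descent rates of the violation [5] and error bounds [8, Theorem 2.4 and Proposition 2.7]. Dolgopolik and Fominyh [9, Theorem 2] obtain one threshold for all local solutions in a sublevel set, in complete metric spaces, using Ekeland's principle and two auxiliary lemmas. The shortest self-contained version of the second half known to us is that of Abbasov [1, Theorem 3.4], for directionally differentiable violations. It minimizes an auxiliary function on a ball, checks that the minimizer is interior, repeats the descent argument, extracts an error bound, and transfers the bound to the objective.

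We replace the second half by one substitution. The threshold in the first half depends on the objective $f$ only through a Lipschitz constant $L$. If $\bar x$ is optimal among the feasible points within distance $r$, then it is a *global* solution for the objective
$$\max\{f(x),\ f(\bar x)+L(|x-\bar x|-r)\}.$$
This function has the same Lipschitz constant and equals $f$ near $\bar x$. The first half therefore applies again, with the same threshold.

Our first half follows the outline of [6], with one directional estimate in place of the calculus rules. Descent along the least-norm generalized gradient is classical [4], [10]. The idea of reducing local to global exactness by changing the objective comes from [6, Proposition 13], and maxima of cones are familiar from Lipschitz extension [11]. The contribution is to make that reduction at no cost in the Lipschitz constant, which we have not seen done elsewhere.

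Sections 2 and 3 fix the problem and the assumptions. Section 4 proves the main theorem. Sections 5 and 6, which that proof does not use, treat multipliers and the basic algorithm model of [6] for continuously differentiable equality constraints. We do not revisit the two variants of that model.

We use the following notation. The Euclidean norm is $|\cdot|$, the $l_q$-norm is $\|\cdot\|_q$, and its dual is $\|\cdot\|_q^0$. A prime denotes transposition, and $g_+$ is the componentwise positive part of $g$. For a nonempty closed set $S$, $\operatorname{Nr}S$ is a point of $S$ of least Euclidean norm. For a locally Lipschitz function $\varphi$,
$$\varphi^0(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}{t},\qquad \partial\varphi(x):=\{\xi:\ \xi'd\le\varphi^0(x;d)\ \text{for all } d\}.$$
We call $x$ *stationary* if $0\in\partial\varphi(x)$. A local minimizer is stationary, since $\varphi^0(x;\cdot)\ge0$ there.

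We quote only two facts from nonsmooth analysis [4, Propositions 2.1.2 and 2.1.5]:

- The set $\partial\varphi(x)$ is nonempty, compact, and convex, and $\varphi^0(x;d)=\max\{\xi'd:\xi\in\partial\varphi(x)\}$.
- The map $\partial\varphi$ is locally bounded and has closed graph.

## 2. The Problem and Basic Definitions

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz, and consider
$$\text{(P)}\qquad \min f(x),\qquad g(x)\le0,\quad h(x)=0.$$
Fix $q\in[1,\infty]$ and $\alpha>0$, and put
$$v(x):=\|(g_+(x),h(x))\|_q,\qquad b(x):=\alpha-v(x).$$
The feasible set is $\mathscr F:=\{v=0\}$. Its perturbation is the open set $\mathscr N:=\{v<\alpha\}$, which we take to be nonempty. For $\varepsilon>0$, the barrier function of [6] and the associated problem are
$$Z(x;\varepsilon):=f(x)+\frac{v(x)}{\varepsilon\, b(x)},\qquad\qquad \text{(U)}\quad \min Z(x;\varepsilon),\quad x\in\mathscr N .$$

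Following [6] and [7], $Z$ is *exact* if it has the following three properties, the last two for all sufficiently small $\varepsilon$.

**(P1)** For every $\varepsilon>0$, the level sets $\{x\in\mathscr N:Z(x;\varepsilon)\le t\}$ are compact.

**(P2)** Every local solution of (U) is a local solution of (P).

**(P3)** Problems (P) and (U) have the same global solutions.

Sections 5 and 6 also use three notions of stationarity for (P) [3], [6]. For $x\in\mathscr F$, consider the conditions
$$0\in\lambda_0\,\partial f(x)+\sum_i\lambda_i\,\partial g_i(x)+\sum_j\mu_j\,\partial h_j(x),\qquad \lambda\ge0,\quad \lambda'g(x)=0 .$$
The point $x$ is a *KKT point* if they can be satisfied with $\lambda_0=1$. It is an *FJ point* if they can be satisfied with $\lambda_0=0$ and $(\lambda,\mu)\ne0$. A point $x\notin\mathscr F$ with $0\in\partial v(x)$ is an *infeasible stationary point*.

## 3. The Assumptions

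**Definition 1.** Condition CQq holds at $x$ if there are no sequences $y_k\to x$ and $\xi_k\to0$ with $y_k\notin\mathscr F$ and $\xi_k\in\partial v(y_k)$.

This is the condition $0\notin\partial|_{\mathscr F^c}v(x)$ of [6], written out. The two assumptions of that paper are the following.

**Assumption A1.** *The closure $\bar{\mathscr N}$ is compact.*

**Assumption A2.** *Condition* CQq *holds at every point of $\bar{\mathscr N}$.*

They enter the main proof through the boundedness of $\mathscr N$ and through two constants.

**Proposition 1.** *Under* A1 *and* A2 *there are $L>0$ and $c>0$ such that $f$ is $L$-Lipschitz on $\mathscr N$ and*
$$|\operatorname{Nr}\partial v(x)|\ge c\qquad\text{for all }x\in\mathscr N\setminus\mathscr F. \tag{1}$$

*Proof.* A locally Lipschitz function on $\mathbb R^n$ is Lipschitz on bounded sets. If no $c$ existed, there would be $y_k\in\mathscr N\setminus\mathscr F$ with $\operatorname{Nr}\partial v(y_k)\to0$. By A1 these points have a limit point in $\bar{\mathscr N}$, and CQq fails there. □

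## 4. Exactness of $Z(x;\varepsilon)$

We let the objective vary. For a locally Lipschitz $u:\mathbb R^n\to\mathbb R$ and a fixed $\varepsilon>0$, write
$$Z_u(x):=u(x)+\frac{v(x)}{\varepsilon\, b(x)},\qquad x\in\mathscr N,$$
so that $Z_f=Z(\cdot\,;\varepsilon)$. The first proposition needs neither A1 nor A2.

**Proposition 2.**

(i) *The level sets of $Z_u$ are closed in $\mathbb R^n$.*

(ii) *If $u$ is $L$-Lipschitz near $x\in\mathscr N$ and $\zeta\in\partial Z_u(x)$, then*
$$|\operatorname{Nr}\partial v(x)|\le\frac{\varepsilon\, b(x)^2}{\alpha}\,(L+|\zeta|). \tag{2}$$

*Proof.* (i) The level set at height $t$ equals $\{x\in\bar{\mathscr N}: v(x)\le\varepsilon(t-u(x))\,b(x)\}$, because this inequality fails where $v=\alpha$.

(ii) For $y,z\in\mathscr N$ we have
$$\frac{v(z)}{b(z)}-\frac{v(y)}{b(y)}=\frac{\alpha\,(v(z)-v(y))}{b(y)\,b(z)} .$$
Taking $z=y+td$ in the definition of the directional derivative gives
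$$Z_u^0(x;d)\le u^0(x;d)+\frac{\alpha}{\varepsilon\, b(x)^2}\,v^0(x;d). \tag{3}$$
Let $\xi=\operatorname{Nr}\partial v(x)$. By convexity, $\eta'\xi\ge|\xi|^2$ for all $\eta\in\partial v(x)$, so $v^0(x;-\xi)=-|\xi|^2$. Hence
$$-|\zeta|\,|\xi|\le Z_u^0(x;-\xi)\le L|\xi|-\frac{\alpha}{\varepsilon\, b(x)^2}\,|\xi|^2,$$
which gives (2). □

Now assume A1 and A2, take $L$ and $c$ from Proposition 1, and put
$$\varepsilon^*:=\frac{c}{\alpha L}.$$

**Proposition 3.** *Let $0<\varepsilon\le\varepsilon^*$, and let $u$ be $L$-Lipschitz on $\mathscr N$. Then every stationary point of $Z_u$ is feasible, and*
$$\operatorname*{argmin}_{\mathscr N}Z_u=\operatorname*{argmin}_{\mathscr F}u\ne\emptyset. \tag{4}$$

*Proof.* At a stationary point $x\notin\mathscr F$ we would have $b(x)<\alpha$, so (1) and (2) would give $c<\varepsilon\alpha L\le c$.

The level sets of $Z_u$ are closed and bounded, so $Z_u$ attains its minimum. Every minimizer is stationary, hence feasible. Since $Z_u=u$ on $\mathscr F$, (4) follows. □

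We can now prove the main theorem.

**Theorem 4.** *Under* A1 *and* A2*, property* (P1) *holds. Moreover, for every $\varepsilon\in(0,\varepsilon^*]$, the function $Z(\cdot\,;\varepsilon)$ has no stationary point in $\mathscr N\setminus\mathscr F$, and Problems* (P) *and* (U) *have the same global solutions, the same local solutions, and the same strict local solutions. In particular, $Z$ is exact.*

*Proof.* Property (P1) follows from Proposition 2(i) and A1. Proposition 3 with $u=f$ gives the statements on stationary points and global solutions. A (strict) local solution of (U) is stationary, hence feasible. As $Z=f$ on $\mathscr F$, it is a (strict) local solution of (P).

Conversely, let $\bar x\in\mathscr F$ minimize $f$ over the feasible points with $|x-\bar x|\le r$, where $r>0$. Put
$$u(x):=\max\{f(x),\ f(\bar x)+L(|x-\bar x|-r)\}.$$
This function is $L$-Lipschitz on $\mathscr N$, and it equals $f$ near $\bar x$ by continuity. On $\mathscr F$ we have $u\ge f(\bar x)=u(\bar x)$: use the first entry of the maximum when $|x-\bar x|\le r$, and the second otherwise. By (4), $\bar x$ minimizes $Z_u$ on $\mathscr N$. Since $Z_u=Z(\cdot\,;\varepsilon)$ near $\bar x$, it is a local solution of (U).

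If $\bar x$ is strict and $r$ is small, the same two bounds give $u>f(\bar x)$ on $\mathscr F\setminus\{\bar x\}$. Both sides of (4) are then $\{\bar x\}$, so $\bar x$ is strict for (U). □

**Remark 1.** Theorem 4 contains Propositions 9 and 13 and Theorems 10, 11, 12, and 14 of [6]. The restrictions on the set of local solutions in the last of these are not needed.

**Remark 2.** No larger threshold can be given in terms of $c$, $\alpha$, and $L$. For the problem of minimizing $-Lx$ subject to $cx=0$ on the real line, the right derivative of $Z$ at the solution $0$ is $-L+c/(\alpha\varepsilon)$. This is negative whenever $\varepsilon>\varepsilon^*$.

## 5. Further Results on Multipliers

Neither A1 nor A2 is assumed in this section. By duality of norms,
$$v(x)=\max\{\lambda'g(x)+\mu'h(x):\ \lambda\ge0,\ \|(\lambda,\mu)\|_q^0\le1\}. \tag{5}$$
Let $M(x)$ be the set of maximizers. It is compact and convex, and the map $M$ has closed graph. If $x\in\mathscr F$, every element of $M(x)$ satisfies $\lambda'g(x)=0$. If $x\notin\mathscr F$, every element has dual norm $1$, since otherwise a multiple of it would give a larger value.

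The next inclusion is a standard chain rule (compare [4, Theorem 2.3.9]). We include its proof.

**Proposition 5.** *If $h$ is continuously differentiable near $x$, then*
$$\partial v(x)\subseteq D(x):=\bigcup_{(\lambda,\mu)\in M(x)}\Big(\sum_i\lambda_i\,\partial g_i(x)+\sum_j\mu_j\nabla h_j(x)\Big).$$

*Proof.* The set $D(x)$ is compact. It is convex because $M(x)$ is convex and $sC+tC=(s+t)C$ for convex $C$ and $s,t\ge0$. By separation, it suffices to show that $v^0(x;d)\le\max\{\eta'd:\eta\in D(x)\}$ for each $d$.

Choose $y_k\to x$ and $t_k\downarrow0$ realizing $v^0(x;d)$, and let $z_k=y_k+t_kd$. Take $(\lambda^k,\mu^k)\in M(z_k)$. Along a subsequence these converge to some $(\lambda,\mu)\in M(x)$. By (5),
$$v(z_k)-v(y_k)\le(\lambda^k)'\big(g(z_k)-g(y_k)\big)+(\mu^k)'\big(h(z_k)-h(y_k)\big).$$
Divide by $t_k$. The difference quotients are bounded and $\lambda\ge0$, so
$$v^0(x;d)\le\sum_i\lambda_i\,g_i^0(x;d)+\sum_j\mu_j\nabla h_j(x)'d .$$
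The right side equals $\eta'd$ for some $\eta\in D(x)$. □

**Proposition 6.** *Let $x\in\mathscr F$, and let $h$ be continuously differentiable near $x$.*

(i) *If $x$ is stationary for $Z(\cdot\,;\varepsilon)$, then it is a KKT point.*

(ii) *If* CQq *fails at $x$, then it is an FJ point.*

*Proof.* (i) By (3), $f^0(x;d)+v^0(x;d)/(\alpha\varepsilon)\ge0$ for all $d$. By separation, $0\in\partial f(x)+\partial v(x)/(\alpha\varepsilon)$. Now apply Proposition 5.

(ii) Take $y_k$ and $\xi_k$ as in Definition 1. For large $k$, Proposition 5 gives
$$\xi_k=\sum_i\lambda_i^k\eta_i^k+\sum_j\mu_j^k\nabla h_j(y_k),$$
where $\eta_i^k\in\partial g_i(y_k)$ and $(\lambda^k,\mu^k)\in M(y_k)$ has dual norm $1$. All these sequences are bounded. A subsequential limit gives the FJ conditions with multipliers in $M(x)$ of dual norm $1$. □

## 6. Convergence of the Basic Algorithm Model

As in [6], let $\mathscr U$ be an unconstrained method. For fixed $\varepsilon$ and any starting point in $\mathscr N$, it produces iterates $x_k\in\mathscr N$ and stationarity measures $\sigma_k\ge0$ with the following properties.

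**(U1)** The value $Z(x_k;\varepsilon)$ never exceeds its starting value.

**(U2)** If $\sigma_k=0$, then $x_k$ is stationary for $Z(\cdot\,;\varepsilon)$. If $x_k\to\bar x\in\mathscr N$ and $\sigma_k\to0$ along a subsequence, then $\bar x$ is stationary.

**(U3)** In an infinite run, either $Z(x_k;\varepsilon)\to-\infty$ or $\sigma_k\to0$.

Let $B(x;\delta)$ be the closed ball of a fixed norm, and put
$$\partial_\delta Z(x;\varepsilon):=\operatorname{cl}\bigcup_{y\in B(x;\delta)\cap\mathscr N}\partial Z(y;\varepsilon).$$
The following is Algorithm Model I of [6], with its steps regrouped.

**Algorithm Model.**

*Data.* $x_0\in\mathscr N$, $\varepsilon_0>0$, $\tau>0$, $\nu\in(0,1)$, and $0<\theta_1<\theta_2<1$. Let $\Delta:=\{0,\tau,\tau\nu,\tau\nu^2,\dots\}$ and $k=0$.

*Step 1.* If $x_k\notin\mathscr F$, go to Step 2. Otherwise stop if $\sigma_k=0$, and go to Step 3 if $\sigma_k>0$.

*Step 2.* Stop if $0\in\partial v(x_k)$. Otherwise compute
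$$\delta_k:=\max\{\delta\in\Delta:\ \delta\le\|\operatorname{Nr}\partial_\delta Z(x_k;\varepsilon_k)\|_q\}.$$
Go to Step 3 if $\delta_k\ge\nu\varepsilon_kv(x_k)$, and to Step 4 if not.

*Step 3.* Obtain $x_{k+1}$ from $\mathscr U$ and keep $\varepsilon_{k+1}=\varepsilon_k$. Increase $k$ and return to Step 1.

*Step 4.* Keep $x_{k+1}=x_k$ and choose $\varepsilon_{k+1}\in[\theta_1\varepsilon_k,\theta_2\varepsilon_k]$. Increase $k$ and return to Step 1.

Call $x_k$ a *reduction point* if Step 4 is executed at iteration $k$. The next result is [6, Proposition 16(2)], where the proof distinguishes three cases. Here (2) handles all of them at once. As in [6], Lipschitz continuity of $v$ keeps the relevant ball away from $\mathscr F$.

**Proposition 7.** *If Step 4 is executed infinitely often, then* CQq *fails at every limit point of the sequence of reduction points.*

*Proof.* Let $x_k\to\bar x$ along a subsequence of reduction points. Then $\varepsilon_k\to0$, and the positive numbers $s_k:=\varepsilon_kv(x_k)$ tend to $0$.

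For large $k$, the interval $[\nu s_k,s_k]$ contains some $\delta\in\Delta$. Since $\delta\ge\nu s_k>\delta_k$, this $\delta$ fails the inequality in the definition of $\delta_k$. Hence there are
$$y_k\in B(x_k;s_k)\cap\mathscr N,\qquad \zeta_k\in\partial Z(y_k;\varepsilon_k),\qquad \|\zeta_k\|_q<s_k .$$
In particular $y_k\to\bar x$.

Let $K$ be a Lipschitz constant of $f$ and $v$ near $\bar x$, for both the Euclidean norm and the norm of $B$. For large $k$,
$$v(y_k)\ge(1-K\varepsilon_k)\,v(x_k)>0,$$
so $y_k\notin\mathscr F$. By (2), $|\operatorname{Nr}\partial v(y_k)|\le\alpha\varepsilon_k(K+|\zeta_k|)\to0$. □

We conclude with the content of Theorems 17–19 of [6].

**Theorem 8.** *Let $h$ be continuously differentiable on an open set containing $\mathscr F$, and let $\mathscr U$ satisfy* (U1)–(U3).

(i) *If the algorithm stops, its last point is a KKT point or an infeasible stationary point.*

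(ii) *If Step 4 is executed infinitely often, every limit point of the sequence of reduction points is an FJ point or an infeasible stationary point.*

(iii) *If the algorithm does not stop and Step 4 is executed finitely often, every limit point of $\{x_k\}$ is a KKT point.*

*Under* A1 *the iterates are bounded. Under* A1 *and* A2*, $\varepsilon_k$ is reduced only finitely often. In that case either the algorithm stops at a KKT point, or $\{x_k\}$ has limit points and all of them are KKT points.*

*Proof.* (i) This follows from the stopping rules, (U2), and Proposition 6(i).

(ii) By Proposition 7, CQq fails at the limit point. If that point is feasible, apply Proposition 6(ii). If not, it is an infeasible stationary point because $\partial v$ has closed graph.

(iii) From some index on, the iterates form a run of $\mathscr U$ with a fixed parameter $\bar\varepsilon$. Let $x_k\to\bar x$ along a subsequence. By (U1) and Proposition 2(i), $\bar x\in\mathscr N$. Thus $Z(x_k;\bar\varepsilon)$ does not tend to $-\infty$, and (U3) and (U2) give $0\in\partial Z(\bar x;\bar\varepsilon)$.

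Suppose that $v(\bar x)>0$. Far along the subsequence, $\delta_k\ge\nu\bar\varepsilon v(x_k)$ is bounded away from $0$, so $\bar x\in B(x_k;\delta_k)$. Then $0\in\partial_{\delta_k}Z(x_k;\bar\varepsilon)$, which forces $\delta_k=0$, a contradiction. Hence $\bar x\in\mathscr F$, and Proposition 6(i) applies.

Finally, under A1 the iterates lie in the compact set $\bar{\mathscr N}$. If A2 also holds, Proposition 7 excludes case (ii), and (1) excludes a stop at an infeasible point. □
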